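\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Prob{\mathbb{P}}
\def\Exp{\mathbb{E}}
\def\cN{\mathcal{N}}
\def\pen{\mathrm{pen}}
\def\deq{\triangleq}
\def\ls{\lambda^\star}
\def\hl{\widehat{\lambda}}
\def\hn{\widehat{\nu}}
\def\hX{\widehat{X}}
\def\tO{\widetilde{O}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Fishing in Poisson Streams with Lighter Tackle:
An Elementary Proof of the Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Raginsky, Jafarpour, Willett and Calderbank bounded the $\ell_1$ risk of a
penalized likelihood estimator that recovers the rates of many Poisson packet
flows from a few counters wired according to an expander. This paper gives a
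short, self-contained proof of their bound, with explicit constants. Two
observations replace the machinery of the earlier proofs. First, an expander
preserves, up to a constant factor, the $\ell_1$ norm of every vector with few
\emph{negative} entries, as one sees by deleting the entries one at a time.
Second, on every sample path the fitted counter means are controlled by a
single Pearson statistic, whose expectation involves only the means and
variances of the counters. The proof also extends to counters that are
dependent because they count the same packets.
\end{abstract}

\section{Introduction}

A router may carry far more flows than it has fast counters. Measurement is
possible nonetheless, because a few large flows (the whales) outweigh the many
small ones (the minnows). Estan and Varghese \cite{EV} used this fact to track
the large flows alone, and Lu et al.~\cite{Braids} let flows share counters
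through a sparse graph. Raginsky, Jafarpour, Willett and Calderbank
\cite{Fishing} modeled the flows as Poisson processes, took the graph to be an
expander, and estimated the arrival rates. Their main result
\cite[Thm.~5]{Fishing} is an oracle inequality for the $\ell_1$ risk of a
penalized maximum likelihood estimator (pMLE).

That result is deduced from a theorem of Jafarpour et al.~\cite{Asilomar}. The
simplest version of the argument known to us is in the later journal paper
\cite{Journal}, and it has two halves. The geometric half rests on the work of
Berinde et al.~\cite{BGIKS}. One proves the $\ell_1$ restricted isometry
property (RIP-1) for sparse vectors, sorts the tail of the error into blocks,
bounds the interference of each block with the head, and finishes with a cone
condition. Foucart and Rauhut \cite[Thm.~13.11]{FR} adapt this argument to
reach a robust null space property directly, and Petersen, Bah and Jung
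\cite[Cor.~3.6]{PBJ} deduce from it a stability bound for nonnegative signals.
The statistical half passes to the Hellinger affinity of two product Poisson
laws, applies the resolvability bound of Li and Barron \cite{LB}, and then
estimates a relative entropy. It requires independent counters.

\subsection{Our contribution}

We replace both halves. On the geometric side, any nonnegative estimate minus
the $k$ whales is a vector with at most $k$ negative entries. We show by one
induction that a lower bound of RIP-1 type holds for \emph{all} such vectors,
however many positive entries they have (Proposition~\ref{prop:peel}). The
entry to delete is chosen by looking at signs only, and stability then follows
from the triangle inequality. No block decomposition, null space property or
cone condition is needed.

On the statistical side, $\log(1+x)\le x$ turns the definition of the pMLE into
a deterministic error bound (Proposition~\ref{prop:pearson}), and we take its
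expectation. No affinity, relative entropy or resolvability bound appears.
Independence and the Kraft inequality enter only through a union bound, needed
for the at most one candidate whose penalty is below $1/2$.

Together these prove \cite[Thm.~5]{Fishing} in full under the product law that
\cite{Fishing} assigns to the counters. They also prove it for counters that
share packets, once penalties below $1/2$ are rounded up in the bound, and we
show that this rounding cannot be dropped. The other two risk bounds of
\cite{Fishing} follow in a few lines. We do not treat the support isolation
algorithm of \cite{Fishing}, or the relative entropy bound
\cite[Thm.~III.1]{Journal}, which is a different and sometimes sharper
statement.

Several ingredients have a history. Khajehnejad et al.~\cite[Thm.~3.3]{Khaj}
showed that exact nonnegative recovery amounts to every nonzero null vector
having more than $k$ negative entries; Proposition~\ref{prop:peel} is a
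quantitative form of that condition. The count behind it, that few outside
vertices can have many neighbors in the neighborhood of a small set, is
familiar from Buhrman et al.~\cite{BMRV}, Feldman et al.~\cite{FMSSW} and
Chandar et al.~\cite{CSW}, and our induction is close in spirit to the
iterative two-coloring in \cite{BMRV}. Proposition~\ref{prop:pearson} is a
``basic inequality'' of the kind used throughout \cite{vdG}. Square roots of
Poisson counts are used for other compressed sensing decoders in \cite{GBGR},
and the union bound with Kraft weights is a standard device, found for example
in \cite{BC}.

\subsection{Notation}

For a vector $u$, we write $u^{(k)}$ for the result of keeping $k$ entries of
largest magnitude and zeroing the others, and put
$\sigma_k(u)\deq\|u-u^{(k)}\|_1$. The number of nonzero entries is $\|u\|_0$,
the positive part is $u^+$, and square roots are taken entrywise. The indicator
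vector of a set $\Omega$ is $I_\Omega$.

\section{Problem formulation}

There are $N$ independent Poisson flows with unknown rates $\ls\in\R_+^N$,
observed for $n$ periods of length $\tau$. Put $T\deq n\tau$. The vector $X$ of
packet counts has entries $X_i\sim\mathrm{Poisson}(T\ls_i)$. A matrix
$A\in\{0,1\}^{M\times N}$ connects the flows to $M$ counters, whose contents
$Y$ satisfy
\begin{equation}\label{eq:marginals}
Y_j\sim\mathrm{Poisson}(\mu_j),\qquad \mu\deq TA\ls .
\end{equation}
Let $\Prob_\nu$ denote the product Poisson law with mean vector $\nu$. We
distinguish two joint laws with the marginals \eqref{eq:marginals}:
\begin{itemize}
\item \emph{independent counters}, where $Y\sim\Prob_\mu$;
\item \emph{shared counters}, where $Y=AX$.
\end{itemize}
The two are identified in \cite{Fishing}, where the pMLE is analyzed under the
first and the direct method under the second. They do differ, since shared
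counters fed by a common active flow are correlated. In either case the risk of
an estimator $\hl=\hl(Y)$ is
\[
R(\hl,\ls)\deq\Exp\|\hl-\ls\|_1 .
\]
For $\alpha\ge1$, the heavy-tail class $\Sigma_{\alpha,L_0}$ consists of all
$\lambda\in\R^N_+$ with $\|\lambda\|_1\le L_0$ and
$\sigma_m(\lambda)\le L_0m^{-\alpha}$ for every $m\ge1$.

\section{Preliminaries}

\subsection{Expanders and nonnegative recovery}

\begin{definition}
A simple bipartite graph with left degree $d$ is a
$(k,\varepsilon)$-\emph{expander} if the neighborhood $\cN(S)$ of each set $S$
of at most $k$ left vertices has at least $(1-\varepsilon)d|S|$ elements.
\end{definition}

Fix $1\le k\le N/2$. From now on $A$ is the adjacency matrix of a
$(\max\{k,2\},1/16)$-expander with the flows on the left, the counters on the
right, and no isolated counter.\footnote{For $k\ge2$ this is the expansion
assumed in \cite{Fishing}; the proofs in \cite{Asilomar,Journal} use sets of
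size $2k$. For $k=1$ the assumption must be read as including pairs. Expansion
of singletons is vacuous, and allows two flows with identical columns, which no
estimator can tell apart.} The graphs chosen in \cite{Fishing} have
\begin{equation}\label{eq:sizes}
d=O(\log(N/k)),\qquad M=O(k\log(N/k)),
\end{equation}
which we use only to put explicit bounds into $O(\cdot)$ form. Every column of
$A$ sums to $d$, so $\|Az\|_1\le d\|z\|_1$, with equality if the nonzero
entries of $z$ all have the same sign.

\begin{proposition}\label{prop:peel}
If $z\in\R^N$ has at most $k$ negative entries, then
\begin{equation}\label{eq:peel}
\|Az\|_1\ge\tfrac38\,d\,\|z\|_1 .
\end{equation}
Consequently, for all $u,v\in\R_+^N$,
\begin{equation}\label{eq:stable}
\|v-u\|_1\le4\sigma_k(u)+\frac3d\|A(v-u)\|_1 .
\end{equation}
\end{proposition}

\begin{IEEEproof}
We use induction on $\|z\|_0$, and may assume that both signs occur. Let $S$ be
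the smaller of the sets $\{i:z_i>0\}$ and $\{i:z_i<0\}$, so that
$1\le s\deq|S|\le k$. Take a subset $W$ of the other set, of size
$t\deq\max\{1,\lfloor s/2\rfloor\}$, and split $S$ into $S_1,S_2$ of sizes
$\lceil s/2\rceil,\lfloor s/2\rfloor$. Then $s\le3t$ and
$|W\cup S_a|\le\max\{k,2\}$ for $a=1,2$. If $e_a$ edges lead from $W$ into
$\cN(S_a)$, then
\[
\tfrac{15}{16}d(t+|S_a|)\le|\cN(W\cup S_a)|\le d(t+|S_a|)-e_a .
\]
Thus $e_1+e_2\le d(2t+s)/16\le5dt/16$, and some $i\in W$ has at most $5d/16$
neighbors in $\cN(S)$.

Let $z'$ be $z$ with its $i$th entry set to zero. At a neighbor $j$ of $i$
outside $\cN(S)$, every nonzero term of $(Az)_j$ has the sign of $z_i$, so
$|(Az)_j|=|(Az')_j|+|z_i|$. At the other neighbors of $i$ we have
$|(Az)_j|\ge|(Az')_j|-|z_i|$. Hence
\[
\|Az\|_1\ge\|Az'\|_1+\left(\tfrac{11}{16}-\tfrac5{16}\right)d\,|z_i|,
\]
and the induction hypothesis for $z'$ gives \eqref{eq:peel}.

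For \eqref{eq:stable}, apply \eqref{eq:peel} to $z=v-u^{(k)}$:
\begin{align*}
\|v-u\|_1&\le\sigma_k(u)+\frac{8}{3d}\|Az\|_1\\
&\le\frac{11}3\sigma_k(u)+\frac8{3d}\|A(v-u)\|_1 .
\end{align*}
This is at most the right side of \eqref{eq:stable}.
\end{IEEEproof}

The set $S$ is split only to stay within the expansion assumed in
\cite{Fishing}. On a $(2k,\varepsilon)$-expander one can take $|W|=s$ and leave
$S$ whole, which gives the constant $1-4\varepsilon$ in place of $3/8$.

\subsection{Likelihood comparison under the Poisson model}

The next statement involves no randomness.

\begin{proposition}\label{prop:pearson}
Let $\nu,\hn\in(0,\infty)^M$ have $\ell_1$ norm at most $K$. If $y\in\Z_+^M$
and $\Prob_\nu(y)\le e^{2p}\,\Prob_{\hn}(y)$, then
\[
\|\hn-\nu\|_1^2\le16K\Bigg(\sum_{j=1}^M\frac{(y_j-\nu_j)^2}{\nu_j}+p\Bigg).
\]
\end{proposition}

\begin{IEEEproof}
Put $w\deq\sqrt{\hn}-\sqrt\nu$ and $\xi_j\deq(y_j-\nu_j)/\sqrt{\nu_j}$. After
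taking logarithms, the hypothesis reads
\[
\sum_j\big(w_j^2+2w_j\sqrt{\nu_j}\big)
\le2\sum_jy_j\log\Big(1+\frac{w_j}{\sqrt{\nu_j}}\Big)+2p .
\]
Since $\log(1+x)\le x$, we get
\[
\|w\|_2^2\le2\langle w,\xi\rangle+2p\le\tfrac12\|w\|_2^2+2\|\xi\|_2^2+2p,
\]
that is, $\|w\|_2^2\le4(\|\xi\|_2^2+p)$. Finally, by Cauchy--Schwarz,
$\|\hn-\nu\|_1\le\|w\|_2\|\sqrt{\hn}+\sqrt\nu\|_2\le2\sqrt K\|w\|_2$.
\end{IEEEproof}

\section{Two estimation strategies}

\subsection{The direct method}

The baseline estimator of \cite{Fishing} uses shared counters. It finds a
minimizer $\hX$ of $\|u\|_1$ subject to $Au=Y$, and returns
$\hl^{\rm dir}\deq\hX^+/T$. Its risk bound \cite[Thm.~4]{Fishing} is a first
application of Proposition~\ref{prop:peel}, and is not needed later.

\begin{theorem}
$R(\hl^{\rm dir},\ls)\le4\sigma_k(\ls)+\|\sqrt{\ls}\|_1/\sqrt T$.
\end{theorem}

\begin{IEEEproof}
Summing the equations $A\hX=AX$ gives $\sum_i\hX_i=\|X\|_1\ge\|\hX\|_1$. So
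$\hX$ is already nonnegative, and \eqref{eq:stable} yields
$\|\hX-X\|_1\le4\sigma_k(X)$. We finish as in \cite{Fishing}. Discarding the
$k$ flows of highest rate shows that $\Exp\sigma_k(X)\le T\sigma_k(\ls)$, and
$\Exp|X_i-T\ls_i|$ is at most the standard deviation $\sqrt{T\ls_i}$. Now use
the triangle inequality and divide by $T$.
\end{IEEEproof}

\subsection{The penalized MLE approach}

Suppose that $\|\ls\|_1\le L_0$. Let $\Lambda\subset\R_+^N$ be a finite set of
candidates of $\ell_1$ norm at most $L_0$, with a penalty $\pen\ge0$ obeying
the Kraft inequality $\sum_{\lambda\in\Lambda}e^{-\pen(\lambda)}\le1$. Fix a
set $\Omega$ of at most $M$ flows whose neighborhood contains every counter,
and an offset $c>0$. The pMLE of \cite{Fishing}, written in units of rate, is
\begin{align*}
\hl&\deq\argmin_{\lambda\in\Lambda}
\left[-\log\Prob_{\nu(\lambda)}(Y)+2\,\pen(\lambda)\right],\\
\nu(\lambda)&\deq TA(\lambda+cL_0I_\Omega),
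\end{align*}
with ties broken by any fixed rule. To treat both joint laws at once, set
\[
p(\lambda)\deq
\begin{cases}
\pen(\lambda)&\text{(independent counters)},\\
\max\{\pen(\lambda),\frac12\}&\text{(shared counters)}.
\end{cases}
\]
Since $2e^{-1/2}>1$, the two definitions differ on at most one candidate.

\begin{theorem}\label{thm:main}
For every $c>0$ and every $\lambda\in\Lambda$,
\begin{align}
R(\hl,\ls)&\le4\sigma_k(\ls)+33L_0M\sqrt{cd}\nonumber\\
&\quad+\frac{33}{\sqrt c}\Bigg[\sqrt d\,\|\ls-\lambda\|_1
+\sqrt{\frac{L_0\,p(\lambda)}T}\Bigg].\label{eq:main}
\end{align}
In particular, if \eqref{eq:sizes} holds and $c=\gamma/(k\log(N/k))$, then
\begin{align}
&R(\hl,\ls)=O\Big(\sigma_k(\ls)+\sqrt{\gamma k}\,\log\frac Nk\Big)\nonumber\\
&\ +O\Bigg(\log\frac Nk\sqrt{\frac k\gamma\min_{\lambda\in\Lambda}
\Big[\|\ls-\lambda\|_1^2+\frac{p(\lambda)}{n\tau}\Big]}\Bigg),\label{eq:O}
\end{align}
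with constants depending only on $L_0$ and those in \eqref{eq:sizes}.
\end{theorem}

\begin{IEEEproof}
Dividing all rates by $L_0$ and multiplying $T$ by $L_0$, we may assume
$L_0=1$. We may also assume $cM\le1$, since otherwise \eqref{eq:main} follows
from $R(\hl,\ls)\le2$. Write $\nu=\nu(\lambda)$, $\hn=\nu(\hl)$,
$p=p(\lambda)$, and
\[
\rho\deq\|\ls-\lambda\|_1+cM,\qquad b\deq dT\rho .
\]
The definitions give
\[
\nu_j\ge cT,\qquad\|\nu\|_1,\|\hn\|_1\le2dT,\qquad\|\mu-\nu\|_1\le b .
\]

(1) \emph{The second moment.} By the choice of $\hl$ we have
$\Prob_\nu(Y)\le e^{2p}\Prob_{\hn}(Y)$, so Proposition~\ref{prop:pearson}
applies with $K=2dT$. Since $\Exp(Y_j-\nu_j)^2=\mu_j+(\mu_j-\nu_j)^2$,
\begin{equation}\label{eq:second}
\Exp\|\hn-\nu\|_1^2\le32dT\Big(V+\frac{b^2}{cT}+p\Big),
\end{equation}
where $V\deq\sum_j\mu_j/\nu_j$. From $\|\mu\|_1\le dT$ and from
$\mu_j\le\nu_j+|\mu_j-\nu_j|$, respectively,
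\begin{equation}\label{eq:V}
V\le\frac dc,\qquad V\le M+\frac b{cT}\le\frac{2b}{cT}.
\end{equation}

(2) \emph{Small penalties.} We claim that
$q\deq\Prob(\hl\ne\lambda)\le2p+b$. This is trivial unless $p<1/2$, in which
case $Y\sim\Prob_\mu$ and $p=\pen(\lambda)$. Whenever $\hl(y)=\lambda'$, we
have $\Prob_\nu(y)\le e^{2p-2\pen(\lambda')}\Prob_{\nu(\lambda')}(y)$. Summing
over $y$ and using the Kraft inequality,
\[
\Prob_\nu(\hl\ne\lambda)\le\sum_{\lambda'\ne\lambda}e^{2p-2\pen(\lambda')}
\le(e^p-1)^2\le2p .
\]
Poisson variables of means $\mu_j$ and $\nu_j$ can be coupled so as to differ
by a Poisson variable of mean $|\mu_j-\nu_j|$. Replacing $\Prob_\nu$ by
$\Prob_\mu$ therefore changes any probability by at most $\|\mu-\nu\|_1\le b$,
which proves the claim.

(3) \emph{The risk.} By the claim and \eqref{eq:V},
$qV\le2pd/c+2b^2/(cT)$. As $\hn-\nu$ vanishes when $\hl=\lambda$,
Cauchy--Schwarz and \eqref{eq:second} give
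\begin{align*}
\Big(\frac{\Exp\|\hn-\nu\|_1}{dT}\Big)^2
&\le\frac{q\,\Exp\|\hn-\nu\|_1^2}{(dT)^2}\\
&\le\frac{32}{dT}\Big(\frac{2pd}c+\frac{3b^2}{cT}+p\Big)\\
&\le\frac{96}c\Big(\frac pT+d\rho^2\Big),
\end{align*}
where the last step uses $c\le1\le d$. The offsets cancel in
$\hn-\nu=TA(\hl-\lambda)$, so \eqref{eq:stable} with $u=\ls$ and $v=\hl$ yields
\begin{align*}
R(\hl,\ls)&\le4\sigma_k(\ls)+3\|\ls-\lambda\|_1
+\frac{3\,\Exp\|\hn-\nu\|_1}{dT}\\
&\le4\sigma_k(\ls)+33\rho\sqrt{d/c}+30\sqrt{p/(cT)} .
\end{align*}
This proves \eqref{eq:main}. For \eqref{eq:O}, note that the stated choice of
$c$ makes $M\sqrt{cd}=O(\sqrt{\gamma k}\log(N/k))$ and
$\sqrt{d/c}=O(\sqrt{k/\gamma}\log(N/k))$.
\end{IEEEproof}

With independent counters, \eqref{eq:O} is exactly \cite[Thm.~5]{Fishing}. With
shared counters, step (2) is vacuous, and the proof uses nothing about $Y$
beyond the means and variances in \eqref{eq:marginals}.

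For shared counters one cannot replace $p$ by $\pen$ in \eqref{eq:O} and keep
the constants uniform. To see this, fix a graph with $d\ge9$, and take $L_0=1$,
$\ls=I_{\{1\}}$ and $\Lambda=\{0,\ls\}$, with
\[
\pen(0)=dT/2,\qquad\pen(\ls)=-\log(1-e^{-dT/2}).
\]
With probability $e^{-T}$ no packet arrives, and then $\hl=0$. So the risk is
at least $e^{-T}$. But with $c=e^{-dT/4}$ the modified bound would be
$O(e^{-dT/8})$ as $T\to\infty$.

We close with the heavy-tail bound \cite[Thm.~6]{Fishing}. Let $\Lambda$
consist of all vectors of $\ell_1$ norm at most $L_0$ with entries in
$\sqrt\delta\,\Z_+$. Suppose that
$\pen(\lambda)\le\beta\max\{1,\|\lambda\|_0\}$ for some $\beta\ge1/2$, and that
the grid is fine enough that $\delta\le\beta/(NT)$. The choice made in
\cite{Fishing} is $\beta\asymp\log(1/\delta)$ with $\delta$ sufficiently small.
Below, $\tO$ suppresses a factor $\log(N/k)$.

\begin{theorem}
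In the setting of \eqref{eq:O}, for either joint law,
\begin{align*}
\sup_{\ls\in\Sigma_{\alpha,L_0}}R(\hl,\ls)
&=O(k^{-\alpha})+\tO\big(\sqrt{\gamma k}\big)\\
&\quad+\tO\Bigg(\sqrt{\frac k\gamma}
\Big(\frac\beta{n\tau}\Big)^{\frac\alpha{2\alpha+1}}\Bigg).
\end{align*}
\end{theorem}

\begin{IEEEproof}
If $T<\beta$, the bound $R(\hl,\ls)\le2L_0$ suffices. Otherwise let
$m=\lceil(T/\beta)^{1/(2\alpha+1)}\rceil$. Form $\lambda\in\Lambda$ by rounding
the $\min\{m,N\}$ largest entries of $\ls$ down to the grid and zeroing the
rest. Then $\|\ls-\lambda\|_1\le L_0m^{-\alpha}+\sqrt{mN\delta}$ and
$p(\lambda)\le\beta m$. The minimum in \eqref{eq:O} is therefore
$O(m^{-2\alpha}+\beta m/T)=O((\beta/T)^{2\alpha/(2\alpha+1)})$.
\end{IEEEproof}

\section{Conclusions}

Because rates are nonnegative, the relevant error vectors have few entries of
one sign, and such vectors can be taken apart one entry at a time with little
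cancellation at the counters. Because the pMLE fits the data nearly as well as
any fixed candidate of small penalty, its counter means stay close to those of
that candidate, at a distance measured by one Pearson statistic. These two
facts and a union bound give all three risk bounds of \cite{Fishing}, and they
carry the pMLE guarantee over to counters that share packets.

\begin{thebibliography}{99}

\bibitem{EV}
C.~Estan and G.~Varghese, ``New directions in traffic measurement and
accounting: Focusing on the elephants, ignoring the mice,'' \emph{ACM Trans.
Comput. Syst.}, vol.~21, no.~3, 2003.

\bibitem{Braids}
Y.~Lu, A.~Montanari, B.~Prabhakar, S.~Dharmapurikar, and A.~Kabbani, ``Counter
braids: A novel counter architecture for per-flow measurement,'' in \emph{Proc.
ACM SIGMETRICS}, 2008.

\bibitem{Fishing}
M.~Raginsky, S.~Jafarpour, R.~Willett, and R.~Calderbank, ``Fishing in Poisson
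streams: Focusing on the whales, ignoring the minnows,'' arXiv:1003.2836, 2010.

\bibitem{Asilomar}
S.~Jafarpour, R.~Willett, M.~Raginsky, and R.~Calderbank, ``Performance bounds
for expander-based compressed sensing in the presence of Poisson noise,'' in
\emph{Proc. Asilomar Conf. Signals, Systems, and Computers}, 2009,
arXiv:0911.1368.

\bibitem{Journal}
M.~Raginsky, S.~Jafarpour, Z.~T. Harmany, R.~F. Marcia, R.~M. Willett, and
R.~Calderbank, ``Performance bounds for expander-based compressed sensing in
Poisson noise,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~9,
pp.~4139--4153, 2011, arXiv:1007.2377.

\bibitem{BGIKS}
R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss, ``Combining
geometry and combinatorics: A unified approach to sparse signal recovery,'' in
\emph{Proc. 46th Allerton Conf.}, 2008, pp.~798--805.

\bibitem{FR}
S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive
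Sensing}. Birkh\"auser, 2013.

\bibitem{PBJ}
H.~B. Petersen, B.~Bah, and P.~Jung, ``Efficient tuning-free
$\ell_1$-regression of nonnegative compressible signals,'' arXiv:2003.13092,
2020.

\bibitem{LB}
J.~Q. Li and A.~R. Barron, ``Mixture density estimation,'' in \emph{Advances in
Neural Information Processing Systems 12}, 2000.

\bibitem{Khaj}
M.~A. Khajehnejad, A.~G. Dimakis, W.~Xu, and B.~Hassibi, ``Sparse recovery of
positive signals with minimal expansion,'' arXiv:0902.4045, 2009.

\bibitem{BMRV}
H.~Buhrman, P.~B. Miltersen, J.~Radhakrishnan, and S.~Venkatesh, ``Are
bitvectors optimal?'' \emph{SIAM J. Comput.}, vol.~31, no.~6, pp.~1723--1744,
2002.

\bibitem{FMSSW}
J.~Feldman, T.~Malkin, R.~A. Servedio, C.~Stein, and M.~J. Wainwright, ``LP
decoding corrects a constant fraction of errors,'' \emph{IEEE Trans. Inform.
Theory}, vol.~53, no.~1, 2007.

\bibitem{CSW}
V.~Chandar, D.~Shah, and G.~W. Wornell, ``A simple message-passing algorithm
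for compressed sensing,'' arXiv:1001.4110, 2010.

\bibitem{vdG}
S.~van de Geer, \emph{Empirical Processes in M-Estimation}. Cambridge Univ.
Press, 2000.

\bibitem{GBGR}
D.~Garg, P.~Bohra, K.~S. Gurumoorthy, and A.~Rajwade, ``Reconstruction error
bounds for compressed sensing under Poisson or Poisson-Gaussian noise using
variance stabilization transforms,'' arXiv:1707.00475, 2017.

\bibitem{BC}
A.~R. Barron and T.~M. Cover, ``Minimum complexity density estimation,''
\emph{IEEE Trans. Inform. Theory}, vol.~37, no.~4, 1991.

\end{thebibliography}

\end{document}
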